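# Agnostic Learning in Permutation-Invariant Domains Without Representation Theory

Claude

*Autonomous unpublished manuscript*

Wimmer showed that functions of $k$ halfspaces can be agnostically learned in time $n^{O(k^2/\epsilon^4)}$ under every permutation-invariant distribution on $\{0,1\}^n$, with analogous results for the symmetric group and for larger alphabets. The hard step is an eigenvalue bound for a noise operator, which he obtains from characters, Young tableaux, and shifted Schur functions.

We prove such a bound with two short observations, one about a maximal family of disjoint transpositions and one about a 3-cycle. The argument treats all three domains at once. Combined with a known smoothing step, it also lowers the exponent to $O(k^2\epsilon^{-2}\log(3/\epsilon))$.

Key Words and Phrases: Learning theory, noise sensitivity, symmetric group

## 1. INTRODUCTION

This article does three things:

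- It gives an elementary proof that shuffling a random set of coordinates damps high-degree functions exponentially.
- It deduces the learning theorems of Wimmer [2016] from this bound, working directly with the given distribution.
- It improves the exponent in those theorems from $k^2/\epsilon^4$ to $k^2\epsilon^{-2}\log(3/\epsilon)$.

Our instances are strings $x\in[B]^n$, where $[B]=\{1,\dots,B\}$ and $n\ge2$. The *type* of a string is the multiset of its letters. For a binary string the type amounts to the Hamming weight, and the symmetric group $S_n\subseteq[n]^n$ consists of the strings of one particular type. We analyze the following form of the $L_1$ regression algorithm of Kalai et al. [2008].

The input is a list of types, an integer $d\ge1$, and examples $(x^1,y^1),\dots,(x^M,y^M)$ with labels in $\{-1,1\}$.

1. For each listed type $t$, all $i_1,\dots,i_d\in[n]$, and all letters $v_1,\dots,v_d$ occurring in $t$, form the feature
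$$\mathbf 1[x\text{ has type }t]\cdot\mathbf 1[x_{i_1}=v_1,\dots,x_{i_d}=v_d].$$
2. By linear programming, find a linear combination $q$ of the features that minimizes $\sum_j|q(x^j)-y^j|$.
3. Return $h=\operatorname{sgn}(q-\theta)$, using a threshold $\theta$ that makes the fewest mistakes on the examples.

For $\pi\in S_n$, write $x\circ\pi=(x_{\pi(1)},\dots,x_{\pi(n)})$. A distribution $\mathcal D$ is *permutation invariant* if $x\sim\mathcal D$ implies $x\circ\pi\sim\mathcal D$ for every $\pi$. Throughout, $\mathcal D$ is such a distribution. For $S\subseteq[n]$, let $\operatorname{Sym}(S)$ be the group of permutations that fix every point outside $S$. We use the noise that Wimmer introduced for $S_n$.

*Definition 1.1.* Let $0<\delta<1$. Form $S\subseteq[n]$ by including each coordinate independently with probability $\delta$, and choose $\psi$ uniformly from $\operatorname{Sym}(S)$. The *noise operator* and the *noise sensitivity* are
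$$T_\delta f(x)=\mathbf E_\psi[f(x\circ\psi)],\qquad \mathrm{NS}_\delta(f)=\Pr_{x\sim\mathcal D,\,\psi}[f(x)\ne f(x\circ\psi)].$$

### 1.1. The Learning Framework

We work in the agnostic model of Kearns et al. [1994]. The learner receives independent copies of a pair $(x,y)$, where $x\sim\mathcal D$ and the label $y\in\{-1,1\}$ has an arbitrary conditional distribution given $x$. Put $\operatorname{err}(h)=\Pr[h(x)\ne y]$. An algorithm *agnostically learns* a class $\mathcal C$ under $\mathcal D$ if, given $0<\epsilon<1$, it returns a hypothesis $h$ with
$$\mathbf E[\operatorname{err}(h)]\le\min_{f\in\mathcal C}\operatorname{err}(f)+\epsilon .$$

## 2. ALGORITHMS FOR LEARNING

We define the concept class and then review the work on which we build. We set $\operatorname{sgn}(0)=1$.

*Definition 2.1.* A *linear threshold function*, or *halfspace*, has the form $f(x)=\operatorname{sgn}(\sum_i w_i(x_i)-\theta)$, where $w_i:[B]\to\mathbb R$ and $\theta\in\mathbb R$ are arbitrary. The class $\mathcal C_k$ consists of all functions $F(f_1,\dots,f_k)$, where the $f_i$ are halfspaces and $F:\{-1,1\}^k\to\{-1,1\}$.

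Learning by low-degree approximation goes back to Linial et al. [1993]. Klivans et al. [2004] obtained such approximations for $\mathcal C_k$ on the uniform hypercube from noise sensitivity, using the theorem of Peres [2004]. Kalai et al. [2008] showed that low-degree approximation suffices for agnostic learning, and Blais et al. [2010] carried the method to arbitrary product distributions.

Wimmer [2016] extended the method to permutation-invariant distributions. He diagonalizes $T_\delta$ by the Fourier transform on $S_n$ and expresses its eigenvalues through counts of skew tableaux. He then applies a formula of Okounkov and Olshanski [1998], proves that the eigenvalues are monotone in the dominance order, and estimates them for two-row shapes. Finally, he lifts strings to permutations and learns each type separately. We know of no other proof of his theorem. The basis of Filmus [2016] for a slice of the hypercube streamlines a different result of Wimmer, the analogue of Friedgut's theorem.

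We borrow two further ideas. Feldman and Kothari [2015] used features containing an indicator of the Hamming weight, and showed that ordinary low-degree polynomials do not suffice under all permutation-invariant distributions. Feldman et al. [2020] observed on the hypercube that truncating $T_\delta f$, in place of $f$, gives a better bound for $L_1$ approximation. Our improved exponent comes from their observation.

Recently, Chandrasekaran et al. [2026] derived learning algorithms for high-temperature spin systems from the same kind of estimate as ours: exponential decay under noise for functions orthogonal to low-degree polynomials. Their main decay theorem assumes a Poincaré inequality for resampling single coordinates. That assumption fails on a nontrivial slice and on $S_n$, where each coordinate is determined by the others.

Our Lemma 6.1 also has relatives. Vectors negated by disjoint transpositions are familiar from the construction of Specht modules [James 1978]. Filmus et al. [2020] use iterated differences along transpositions to study low-degree functions on $S_n$, and Filmus and Ihringer [2019] use a maximal matching to exhibit a junta on the slice. We use no results from these works.

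## 3. OVERVIEW OF RESULTS

For $k\ge1$ and $0<\epsilon<1$, let
$$\Delta=\frac{k^2}{\epsilon^2}\ln\frac3\epsilon .$$

**THEOREM 3.1.** *Under any permutation-invariant distribution on $\{0,1\}^n$, the class $\mathcal C_k$ can be agnostically learned with $n^{O(\Delta)}$ time and examples.*

The same proof covers the other two domains.

**THEOREM 3.2.** *The class $\mathcal C_k$ can be agnostically learned*

*(a) under the uniform distribution on $S_n$, with $n^{O(\Delta)}$ time and examples;*

*(b) under any permutation-invariant distribution on $[B]^n$, with $n^{O(\Delta+B)}$ time and examples.*

Since $\Delta=O(k^2/\epsilon^4)$, these statements imply Theorems 3.1, 3.3, and 3.5 of Wimmer [2016].

To state the estimate behind them, call a function a *$d$-junta* if it is determined by the type of $x$ together with a fixed set of at most $d$ coordinates. Let $V_d\subseteq L^2(\mathcal D)$ be the span of the $d$-juntas. On $S_n$, this is the usual space of functions of degree at most $d$.

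**THEOREM 3.3.** *If $f$ is orthogonal to $V_d$, then $\|T_\delta f\|\le\frac43e^{-\delta d/8}\|f\|$.*

The idea is that an eigenspace orthogonal to $V_d$ contains a function that changes sign under each of more than $d/2$ disjoint transpositions. Shuffling one endpoint from each of $s$ of these transpositions shrinks that function exponentially in $s$.

Section 5 proves the known noise sensitivity bound for halfspaces. Section 6 contains the new argument, which proves Theorem 3.3 and replaces all of the representation theory. Section 7 derives the learning theorems. Beyond linear algebra, we use only the polynomial-time solvability of linear programs and the standard VC generalization bound.

## 4. PRELIMINARIES

Let $L^2(\mathcal D)$ be the space of real functions on the support of $\mathcal D$, with inner product $\langle f,g\rangle=\mathbf E[fg]$ and norm $\|\cdot\|$. We also write $\|f\|_1=\mathbf E|f|$, so that $\|f\|_1\le\|f\|$.

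Permutations act on this space by $(\pi f)(x)=f(x\circ\pi)$. We have $\pi(\tau f)=(\pi\tau)f$, and the action preserves inner products because $\mathcal D$ is permutation invariant. A subspace is *invariant* if every permutation maps it to itself.

Let $P_S$ be the average of the operators $\pi\in\operatorname{Sym}(S)$. It is the orthogonal projection onto the functions fixed by $\operatorname{Sym}(S)$, and
$$P_SP_R=P_S\quad\text{for }R\subseteq S. \tag{1}$$
By definition $T_\delta=\mathbf E_S[P_S]$, so $T_\delta$ is self-adjoint with eigenvalues in $[0,1]$. It commutes with every permutation, since $\pi P_S\pi^{-1}=P_{\pi(S)}$ and $\pi(S)$ has the same distribution as $S$.

Permutations take $d$-juntas to $d$-juntas, so $V_d$ and $V_d^\perp$ are invariant. As an average of permutations, $T_\delta$ preserves both spaces.

Finally, two strings of the same type that agree on $I\subseteq[n]$ differ by a permutation of the coordinates outside $I$. Hence a function fixed by $\operatorname{Sym}([n]\setminus I)$ is an $|I|$-junta.

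## 5. LINEAR THRESHOLD FUNCTIONS AND NOISE SENSITIVITY

The following is the argument of Peres [2004], as adapted to permutations by Wimmer [2016]. We give it in full, for a general $\mathcal D$.

**LEMMA 5.1.** *If $f\in\mathcal C_k$ and $m=\lfloor1/\delta\rfloor$, then $\mathrm{NS}_\delta(f)\le k/\sqrt m$.*

PROOF. By the union bound, we may assume that $f$ is a single halfspace. Form disjoint sets $S_1,\dots,S_m$ by placing each coordinate, independently of the others, in $S_j$ with probability $\delta$ for each $j$, and in no set with probability $1-m\delta$. Choose $\psi_j$ uniformly from $\operatorname{Sym}(S_j)$. The $\psi_j$ commute, and each is distributed as $\psi$ in Definition 1.1. Independently, draw $x\sim\mathcal D$. For $z\in\{-1,1\}^m$, put
$$\psi_z=\prod_{j:\,z_j=-1}\psi_j,\qquad G(z)=f(x\circ\psi_z).$$

Fix $x$, the sets, and the permutations. The coordinates of $x\circ\psi_z$ in $S_j$ depend only on $z_j$, so $G(z)=\operatorname{sgn}(c_0+\sum_jc_jz_j)$ for some reals $c_0,\dots,c_m$. Thus $G$ is monotone in $z_j$, in the direction $\operatorname{sgn}(c_j)$. Let $z$ be uniform, and let $z^{j\to b}$ denote $z$ with its $j$th entry set to $b$. Then
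$$\sum_{j=1}^m\Pr_z\big[G(z^{j\to1})\ne G(z^{j\to-1})\big]=\mathbf E_z\Big[G(z)\sum_{j=1}^m\operatorname{sgn}(c_j)z_j\Big]\le\sqrt m,$$
by the Cauchy–Schwarz inequality.

Now average over the choices that were fixed. The $j$th event on the left is $f(x')\ne f(x'\circ\psi_j)$, where $x'=x\circ\psi_{z^{j\to1}}$. Conditioned on $z$ and all the permutations, $x'$ has distribution $\mathcal D$. Each term therefore averages to $\mathrm{NS}_\delta(f)$, and $m\,\mathrm{NS}_\delta(f)\le\sqrt m$. $\square$

## 6. NOISE SENSITIVITY AND DEGREE

### 6.1. Transpositions

We say that a transposition $\tau$ *negates* $g$ if $\tau g=-g$. The first lemma finds a function that is negated by many disjoint transpositions.

**LEMMA 6.1.** *Every nonzero invariant subspace $W\subseteq V_d^\perp$ contains a nonzero function that is negated by each of $r$ pairwise disjoint transpositions, for some $r>d/2$.*

PROOF. Choose a nonzero $g\in W$ and pairwise disjoint transpositions $\tau_1,\dots,\tau_r$ negating $g$, with $r\ge0$ as large as possible over all such choices. Let $I$ be the set of the $2r$ points that they move.

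Let $\tau$ be any transposition of two points outside $I$. The function $g-\tau g$ lies in $W$ and is negated by $\tau$. It is also negated by each $\tau_i$, because $\tau_i$ commutes with $\tau$. By the maximality of $r$, it is zero.

Thus $g$ is fixed by all such $\tau$, and hence by the group $\operatorname{Sym}([n]\setminus I)$ that they generate. So $g$ is a $2r$-junta. Since $g$ is nonzero and orthogonal to $V_d$, we must have $2r>d$. $\square$

The second lemma says that a function that is antisymmetric in $a,b$ cannot be close to symmetric in $a,c$.

**LEMMA 6.2.** *If $a,b,c$ are distinct and $(a\,b)$ negates $g$, then $\|P_{\{a,c\}}g\|^2\le\frac34\|g\|^2$.*

PROOF. The permutation $\gamma=(a\,c)(a\,b)$ has order 3, and $\gamma g=-(a\,c)g$. Therefore
$$0\le\|g+\gamma g+\gamma^2g\|^2=3\|g\|^2+6\langle g,\gamma g\rangle=3\|g\|^2-6\langle g,(a\,c)g\rangle .$$
It follows that $\|P_{\{a,c\}}g\|^2=\frac12\|g\|^2+\frac12\langle g,(a\,c)g\rangle\le\frac34\|g\|^2$. $\square$

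### 6.2. Concentration

**THEOREM 6.3 (THEOREM 3.3).** *If $f\in V_d^\perp$, then $\|T_\delta f\|\le\frac43e^{-\delta d/8}\|f\|$.*

PROOF. We may assume $V_d^\perp\ne\{0\}$. It suffices to bound the largest eigenvalue $\lambda$ of $T_\delta$ on $V_d^\perp$. The corresponding eigenspace in $V_d^\perp$ is invariant, because $T_\delta$ commutes with permutations. By Lemma 6.1, it contains a unit vector $g$ negated by disjoint transpositions $(a_1\,b_1),\dots,(a_r\,b_r)$, with $r>d/2$.

We claim that for every $S\subseteq[n]$,
$$\|P_Sg\|^2\le(3/4)^{s-1},\qquad\text{where } s=|S\cap\{a_1,\dots,a_r\}|. \tag{2}$$
This is trivial for $s=0$. Otherwise, renumber the pairs so that $a_1,\dots,a_s\in S$. Put $g_j=P_{\{a_1,\dots,a_j\}}g$, so that $g_1=g$. For $1\le j<s$, Equation (1) gives
$$g_{j+1}=P_{\{a_1,\dots,a_{j+1}\}}\,P_{\{a_j,a_{j+1}\}}\,g_j .$$
The transposition $(a_{j+1}\,b_{j+1})$ commutes with $P_{\{a_1,\dots,a_j\}}$, so it negates $g_j$. Projections do not increase norms, so Lemma 6.2 with $(a,b,c)=(a_{j+1},b_{j+1},a_j)$ yields $\|g_{j+1}\|^2\le\frac34\|g_j\|^2$. Since $P_Sg=P_Sg_s$, Inequality (2) follows.

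For the random set $S$ of Definition 1.1, we have $s\sim\operatorname{Binomial}(r,\delta)$. Hence
$$\lambda=\langle g,T_\delta g\rangle=\mathbf E_S\|P_Sg\|^2\le\frac43\,\mathbf E\big[(3/4)^s\big]=\frac43\Big(1-\frac\delta4\Big)^r\le\frac43e^{-\delta d/8}.\qquad\square$$

*Remark 6.4.* Although we do not need it, Wimmer's concentration theorem [2016, Theorem 6.9] follows at once. Let $f$ take values in $\{-1,1\}$, let $d=\lceil8/\delta\rceil$, and let $v$ be the projection of $f$ onto $V_d^\perp$. Then
$$2\,\mathrm{NS}_\delta(f)=\langle f,f-T_\delta f\rangle\ge\langle v,v-T_\delta v\rangle\ge\Big(1-\frac4{3e}\Big)\|v\|^2\ge\frac12\|v\|^2 .$$
Our method does not give his exact formula for the eigenvalues or their monotonicity in the dominance order.

## 7. APPLICATIONS TO LEARNING

We first combine Sections 5 and 6 by the smoothing step of Feldman et al. [2020]. From now on, set
$$m=\lceil16k^2/\epsilon^2\rceil,\qquad\delta=1/m,\qquad d=\lceil8m\ln(3/\epsilon)\rceil=O(\Delta).$$

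**THEOREM 7.1.** *For every $f\in\mathcal C_k$ there is a $p\in V_d$ with $\|f-p\|_1\le\epsilon$.*

PROOF. Write $f=u+v$ with $u\in V_d$ and $v\in V_d^\perp$, so that $\|v\|\le\|f\|=1$. Take $p=T_\delta u\in V_d$. We have
$$\|f-T_\delta f\|_1\le\mathbf E_{x,\psi}|f(x)-f(x\circ\psi)|=2\,\mathrm{NS}_\delta(f).$$
Lemma 5.1 and Theorem 6.3 now give
$$\|f-p\|_1\le\|f-T_\delta f\|_1+\|T_\delta v\|\le\frac{2k}{\sqrt m}+\frac43e^{-d/(8m)}\le\frac\epsilon2+\frac{4\epsilon}9\le\epsilon.\qquad\square$$

What remains is the analysis of $L_1$ regression due to Kalai et al. [2008]. It uses the following standard bound [Vershynin 2018, Section 8.3]. For a class of classifiers of VC dimension at most $\nu$ and $M$ independent examples, the expected maximum, over the class, of the absolute difference between true error and training error is $O(\sqrt{\nu/M})$.

PROOF OF THEOREMS 3.1 AND 3.2. Run the algorithm of Section 1 with the list of all $K$ types in the domain. A type contains at most $n$ distinct letters, so the number of features is $N\le Kn^{2d}$. On the support of $\mathcal D$, the features span $V_d$. Let $f\in\mathcal C_k$ minimize $\operatorname{err}(f)$, and let $p$ be given by Theorem 7.1.

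If $\theta$ were uniform in $[-1,1]$, then $\operatorname{sgn}(q-\theta)$ would misclassify an example $(x,y)$ with probability at most $\frac12|q(x)-y|$, since a mistake requires $\theta$ to lie between $q(x)$ and $y$. By the optimality of $\theta$ and of $q$, the training error of $h$ is therefore at most
$$\frac1{2M}\sum_j|q(x^j)-y^j|\le\frac1{2M}\sum_j|p(x^j)-y^j| .$$
The expectation of the right side is
$$\tfrac12\mathbf E|p(x)-y|\le\tfrac12\mathbf E|f(x)-y|+\tfrac12\|f-p\|_1\le\operatorname{err}(f)+\epsilon/2 .$$
Thresholds of linear combinations of $N$ features have VC dimension at most $N+1$. With $M=O(N/\epsilon^2)$ examples, we thus obtain $\mathbf E[\operatorname{err}(h)]\le\operatorname{err}(f)+\epsilon$.

The time and the number of examples are polynomial in $n$, $N$, $d$, and $1/\epsilon$, and hence at most $K^{O(1)}n^{O(\Delta)}$. For $\{0,1\}^n$ we have $K=n+1$, which proves Theorem 3.1. For $S_n$ we have $K=1$, and for $[B]^n$ we have $K\le(n+1)^B$, which proves Theorem 3.2. $\square$
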